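\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{mathptmx}

\newcommand{\Int}{\mathbb Z}
\newcommand{\var}{\mathrm{var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\tree}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}

\begin{document}
\pagestyle{plain}
\title{Quantum Algorithms for Distance Products of Small Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum minimum finding computes the distance product of two $n\times n$ matrices in time $\tilde O(n^{5/2})$. We show that this bound can be improved by a polynomial factor whenever the \emph{output} changes slowly, on average, along its rows. No structure is required of the two factors. All entries are integers of polylogarithmic length or $\infty$, and classical memory can be read in superposition. Our results are as follows.
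\begin{itemize}
\item
Suppose that, for some order of the columns of the product, horizontally adjacent entries differ by at most $\mu\ge 1$ on average. The order need not be known. Then the product can be computed in quantum time $\tilde O(\mu^{1/7}n^{(15+\omega)/7})$, where $\omega\le 9/4$ is the exponent of matrix multiplication. The exponent is below $5/2$ for all $\mu\le n^{1/4-\varepsilon}$, and for $\mu=n^{o(1)}$ the time can be reduced to $O(n^{2.46})$.
\item
Distance products of bounded-difference matrices, and of monotone matrices with entries $O(n)$, can be computed in quantum time $O(n^{2.46})$. The same bound follows for RNA folding and for language edit distance with a fixed grammar.
\item
All-pairs shortest paths have quantum exponent below $5/2$ in undirected graphs with non-negative integer weights whose minimum spanning tree has weight at most $n^{5/4-\varepsilon}$.
\end{itemize}
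To our knowledge, no exponent below $5/2$ was known for any of these problems. The case of unrestricted distance products remains open.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
The distance product of two matrices $A$ and $B$ over $\Int\cup\{\infty\}$ is the matrix $C=A\star B$ with entries
\[
C[i,j]=\min_k\,\bigl(A[i,k]+B[k,j]\bigr).
\]
It is the basic operation behind all-pairs shortest paths (APSP) and behind many dynamic programs on strings. For $n\times n$ matrices, a quantum computer finds each entry in time $\tilde O(\sqrt n)$ by minimum finding~\cite{DH}, and hence the whole product in time $\tilde O(n^{5/2})$.\footnote{Throughout, $\tilde O(\cdot)$ hides factors of the form $n^{o(1)}$.} The quantum APSP conjecture~\cite{ABLPS} asserts that this exponent is optimal. Its classical counterpart has been refuted by Alman and Vassilevska Williams~\cite{AV}, but the classical exponents obtained so far are well above $5/2$.

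Le Gall and Nishimura~\cite{LN} asked for which semirings the exponent $5/2$ can be beaten. By combining quantum search with fast matrix multiplication, they beat it for the existence dominance product, for the $(\max,\min)$-product and for a few leading bits of the distance product. Nayebi and Vassilevska Williams~\cite{NV} did the same for several structured shortest path problems, such as those with geometric weights. Finally, if all finite entries are at most $\mu$ in absolute value, a classical algorithm~\cite{AGM} runs in time $\tilde O(\mu n^\omega)$, where $\omega\le 9/4$~\cite{OAI} is the exponent of matrix multiplication.

These results do not cover the structured distance products that arise in dynamic programming. There the entries are large, and a row can contain $n$ distinct values, but neighboring entries are close to each other. A matrix has \emph{bounded differences} if adjacent entries differ by $O(1)$. It is \emph{monotone} if its rows are non-decreasing sequences of integers between $0$ and $O(n)$. Bringmann, Grandoni, Saha and Vassilevska Williams~\cite{BGSV} gave the first truly subcubic algorithm for the bounded-difference product, and thereby for RNA folding and language edit distance. After further work (e.g., \cite{VX}), Chi, Duan, Xie and Zhang~\cite{CDXZ} reached time $\tilde O(n^{(3+\omega)/2})\le \tilde O(n^{2.625})$ for both classes. Even for $\omega=2$ this would only match minimum finding.

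The algorithm of~\cite{CDXZ} does not combine readily with quantum search. It counts witnesses modulo a prime and then subtracts the spurious ones. Every spurious witness has to be accounted for, whereas search saves time only when few objects have to be found.
\vspace{2mm}

\noindent{\bf Our results.}
We give an algorithm whose running time depends only on how fast the output varies. The \emph{variation} $\var(C)$ of a matrix $C$ is, roughly, the average absolute difference between horizontally adjacent entries, after the columns have been permuted and shifted by constants in the most favorable way (see Definition~\ref{def_var}). All our theorems are stated in the model of~\cite{LN}, where classical data can be read in superposition, and for integers with $\polylog(n)$ bits.

\begin{theorem}\label{th_main}
There is a quantum algorithm that receives two $n\times n$ matrices $A,B$ over $\Int\cup\{\infty\}$ and an integer $\mu\ge 1$ such that $\var(A\star B)\le\mu$, and with high probability computes $A\star B$ in time
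\[
\tilde O\left(\mu^{1/7}\,n^{(15+\omega)/7}\right).
\]
If $\mu=n^{o(1)}$, the product can be computed in time $\tilde O(n^{2.4593})\le O(n^{2.46})$.
\end{theorem}

The first bound equals $\tilde O\bigl(n^{5/2}(\mu/n^{5/2-\omega})^{1/7}\bigr)$, so it improves on minimum finding for every $\mu\le n^{5/2-\omega-\varepsilon}$, and in particular for $\mu\le n^{1/4-\varepsilon}$. This is exactly the range in which the algorithm of~\cite{AGM} improves on minimum finding. However, that algorithm needs all finite entries of both inputs to be bounded by~$\mu$, while ours needs only the average jump of the output to be.

If $B$ has bounded differences or is monotone, then $\var(A\star B)=O(1)$ for every $A$. This has the following consequences.

\begin{theorem}\label{th_strings}
Each of the following problems can be solved, with high probability, in quantum time $O(n^{2.46})$:
\begin{itemize}
\item[(i)] the distance product of an arbitrary $n\times n$ matrix over $\Int\cup\{\infty\}$ by an $n\times n$ integer matrix that has bounded differences or is monotone;
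\item[(ii)] RNA folding (maximum non-crossing base pairing), language edit distance and optimum stack generation on strings of length $n$, for a fixed alphabet and a fixed context-free grammar.
\end{itemize}
\end{theorem}

The best previous bound that we know for these problems is $\tilde O(n^{5/2})$, obtained by using minimum finding for each entry of the product or of the dynamic programming table. Theorem~\ref{th_main} also applies to graphs that contain heavy edges, provided that some spanning subgraph is light.

\begin{theorem}\label{th_apsp}
Let $G$ be a graph with $n$ vertices and non-negative integer weights, and let $\mu\ge1$ be an integer. Assume either that $G$ is undirected and has a spanning tree of weight at most $\mu n$, or that $G$ is directed and is given together with a closed walk of length at most $\mu n$ that visits every vertex. Then all distances in $G$ can be computed, with high probability, in quantum time $\tilde O(\mu^{1/7}n^{(15+\omega)/7})$.
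\end{theorem}

These theorems do not settle the general question. They give no improvement when the variation exceeds $n^{5/2-\omega}$, and they do not refute the quantum APSP conjecture.

Our algorithm groups the columns into nested windows and searches a tree of nearly optimal witnesses, using Montanaro's quantum backtracking algorithm~\cite{Mon}. The parts of this tree that would be too large are handled by matrix multiplication, in a way that never produces a spurious witness. Several ingredients come from classical work. Separating the entries with few nearly optimal witnesses from those with many is the strategy of~\cite{BGSV,VX}. Refining intervals of columns through logarithmically many scales appears in~\cite{CDXZ}. Subtracting a sampled witness and then splitting values into frequent and rare ones combines Fredman's trick~\cite{Fre} with Matou\v sek's method~\cite{Mat}, as in Chan, Vassilevska Williams and Xu~\cite{CVX}; see also Fischer~\cite{Fis}. Ordering vectors along a spanning tree was used by Bj\"orklund and Lingas~\cite{BL}. From the generalized existence dominance product of~\cite{LN} we take the idea of running one quantum enumeration for many products at once, so that it pays for each output entry only once. What we add is the hierarchy of Section~\ref{sec_main}. It requires no regularity of the factors, and it balances the size of each search tree against the number of entries that are still wrong. Sections~\ref{sec_tools} and~\ref{sec_main} each begin with an overview.

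\section{Preliminaries}\label{sec_prelim}

We write $[n]$ for $\{1,\ldots,n\}$. An event holds \emph{with high probability} if it fails with probability at most $n^{-c}$, where the constant $c$ can be made as large as desired.
\vspace{2mm}

\noindent{\bf Rectangular matrix multiplication.}
Let $\omega(1,k,1)$ be the exponent of multiplying an $n\times n^k$ matrix by an $n^k\times n$ matrix in characteristic zero, and let $\omega=\omega(1,1,1)$. For $1\le\sigma\le n$ we put
\[
M(n,\sigma)=n^{\omega(1,\,1+\log_n\sigma,\,1)},
\]
which is the cost of a product with inner dimension $n\sigma$. We have $n^2\sigma\le M(n,\sigma)\le n^\omega\sigma$. The first fact below is used only to evaluate exponents.

\begin{fact}[\cite{OAI,Uzn}; see also Equation (1.1) of \cite{ANV}]\label{fact_rect}
For every $k\ge 1/2$, we have $\omega(1,k,1)\le 1+k+\frac1{4k}$.
\end{fact}

\begin{fact}[\cite{AGM,Zwi}]\label{fact_small}
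Let $1\le\Delta\le\poly(n)$. The distance product of an $n\times n\sigma$ matrix by an $n\sigma\times n$ matrix, both with entries in $\{-\Delta,\ldots,\Delta\}\cup\{\infty\}$, can be computed classically in time $\tilde O(\Delta\cdot M(n,\sigma))$.
\end{fact}

\noindent{\bf Variation.}
For $\Theta>0$, define $\delta_\Theta(x,y)=\min(|x-y|,\Theta)$ for integers $x$ and $y$. Define also $\delta_\Theta(x,\infty)=\delta_\Theta(\infty,x)=\Theta$ and $\delta_\Theta(\infty,\infty)=0$. This is a metric on $\Int\cup\{\infty\}$, and it does not change when the same integer is added to both arguments.

\begin{definition}\label{def_var}
For an $n\times n$ matrix $C$ over $\Int\cup\{\infty\}$, let
\[
V_\Theta(C)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{n-1}\delta_\Theta\bigl(C[i,j],C[i,j+1]\bigr).
\]
A \emph{rearrangement} consists of permuting the columns and adding to each column an integer, which may depend on the column. The \emph{variation} $\var(C)$ is the minimum of $V_n(C')$ over all rearrangements $C'$ of $C$.
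\end{definition}

Applying a rearrangement to $B$ applies the same rearrangement to $A\star B$. An index $k$ is a \emph{witness} for the entry $(i,j)$ of $C=A\star B$ if $A[i,k]+B[k,j]=C[i,j]$.
\vspace{2mm}

\noindent{\bf Quantum search in trees.}
As in~\cite{LN}, the input and the classical arrays built by the algorithm can be read in superposition at unit cost. These arrays are modified only classically, between quantum subroutines. Finite input entries have $\polylog(n)$ bits.

We call a rooted tree \emph{accessible} if it has depth $O(\log n)$, every internal vertex has two children, and we can decide in time $\polylog(n)$, given the path from the root to a vertex, whether this vertex is a leaf. Such a tree is never written down. The next fact is the search version of Montanaro's backtracking theorem, specialized to logarithmic depth. It is our only quantum subroutine.

\begin{fact}[\cite{Mon}]\label{fact_tree}
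Consider an accessible tree with $T$ vertices in which some leaves are marked, and suppose that a mark can be tested in time $\polylog(n)$. There is a quantum algorithm that, with high probability, runs in time $\sqrt T\cdot\polylog(n)$ and either finds a marked leaf or correctly reports that there is none. The number $T$ need not be known.
\end{fact}

\section{Correcting an Estimate of a Distance Product}\label{sec_tools}

Our algorithm keeps a table of upper bounds on the entries of the product, and lowers them until they are exact. This section gives two ways of doing so. The first tries all the candidate witnesses found at the leaves of a tree. Its cost depends on the size of the tree and on the number of entries that are still wrong. The second corrects all entries that lie close to one of a few matrices of the form $u_i+v_j$, however many nearly optimal witnesses these entries have.

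In this section $A$ is an $n\times n$ integer matrix, $B$ is an $n\times n'$ integer matrix with $n'\le n$, and $C=A\star B$. An \emph{estimate} is an $n\times n'$ table $D$ with $D\ge C$ entrywise. An entry is \emph{wrong} if $D[i,j]>C[i,j]$. We only ever change $D[i,j]$ by lowering it to a value of the form $A[i,k]+B[k,j]$. Thus $D$ remains an estimate, and a correct entry stays correct.

\begin{definition}\label{def_forest}
A \emph{candidate forest} is a family of trees $\tree_1,\ldots,\tree_n$, accessible given the index $k$, in which every leaf is either blank or labeled by a position $(i,j)\in[n]\times[n']$. The label must be computable in time $\polylog(n)$. The \emph{size} of the forest is its total number of vertices. The forest \emph{covers} $(i,j)$ if, for some witness $k$ of this entry, $\tree_k$ has a leaf labeled $(i,j)$.
\end{definition}

\begin{lemma}\label{lem_forest}
Let $D$ be an estimate with at most $\lambda$ wrong entries. Given a candidate forest of size at most $N$, a quantum algorithm can, with high probability, correct all covered entries in time
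\[
\tilde O\left(n+\sqrt{N(\lambda+1)}\right).
\]
\end{lemma}

\begin{proof}
Arrange $\tree_1,\ldots,\tree_n$ from left to right in a uniformly random order, and join their roots by a balanced binary tree. This gives an accessible tree with at most $2N$ vertices. Call a leaf of $\tree_k$ with label $(i,j)$ \emph{useful} if $A[i,k]+B[k,j]<D[i,j]$ for the current table $D$. We visit the root, where a visit to a vertex $z$ is defined as follows.
\begin{itemize}
\item If $z$ is a leaf, and it is useful, we set $D[i,j]=A[i,k]+B[k,j]$. We call this an \emph{update}.
\item If $z$ is internal, we use Fact~\ref{fact_tree} to decide whether there is a useful leaf below $z$. If there is one, we visit the left child and then the right child.
\end{itemize}
At most $\poly(n)$ searches are made, so we may assume that all of them succeed. The table only decreases. Hence, by induction, no leaf below $z$ is useful at any time after the visit to $z$. Taking $z$ to be the root shows that all covered entries are corrected.

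Let $S$ be the number of updates. Fix a position $(i,j)$, and consider the indices $k$ for which $\tree_k$ contains the label $(i,j)$. Each such tree updates this position at most once. It does so only if $A[i,k]+B[k,j]$ is strictly smaller than the corresponding sums of all such trees to its left. A randomly ordered sequence of at most $n$ numbers has $O(\log n)$ strict left-to-right minima with high probability. Only wrong entries are ever updated, so $S=O(\lambda\log n)$ with high probability.

If the search at $z$ finds a useful leaf, then some update takes place below $z$, since otherwise this leaf would still be useful after the visit. Consequently at most $2S+1$ vertices are visited at any given depth. Their subtrees are disjoint, so by the Cauchy--Schwarz inequality the work at this depth takes time $\tilde O(\sqrt{(2S+1)\cdot 2N})$. There are $O(\log n)$ depths, and drawing the order takes time $\tilde O(n)$.
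\end{proof}

\begin{proposition}\label{prop_band}
Let $D$ be an estimate with at most $\lambda$ wrong entries. Let $r,\Delta\le\poly(n)$ be positive integers, and let $u^{(s)}\in\Int^n$ and $v^{(s)}\in\Int^{n'}$ be given for each $s\in[r]$. For any $\sigma\in[n]$, a quantum algorithm can, with high probability, correct every entry $(i,j)$ such that
\begin{equation}\label{eq_band}
\bigl|\,C[i,j]-u^{(s)}_i-v^{(s)}_j\,\bigr|\le\Delta\qquad\textrm{for some }s\in[r],
\end{equation}
in time
\[
\tilde O\left(r\Delta\cdot M(n,\sigma)+\sqrt{\frac{rn^3(\lambda+1)}{\sigma}}\right).
\]
\end{proposition}

\begin{proof}
For each $s\in[r]$, put $a_s[i,k]=A[i,k]-u^{(s)}_i$ and $b_s[k,j]=B[k,j]-v^{(s)}_j$. For each $s$ and $k$, divide the rows into the classes
\[
X_{s,k,x}=\bigl\{\,i\in[n]\;\big|\;\floor{a_s[i,k]/\Delta}=x\,\bigr\},\qquad x\in\Int.
\]
A class is \emph{large} if it has more than $n/\sigma$ elements, and \emph{small} otherwise. We sort all columns of all the matrices $a_s$, in time $\tilde O(rn^2)$. After this, the size of a class and its $e$-th element can be found by binary search.

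Suppose that $(i,j)$ and $s$ satisfy (\ref{eq_band}), and let $k$ be a witness for $(i,j)$. Then
\begin{equation}\label{eq_close}
\bigl|\,a_s[i,k]+b_s[k,j]\,\bigr|\le\Delta .
\end{equation}
Let $x$ be such that $i\in X_{s,k,x}$. The entry is corrected by one of the following two steps, according to the size of this class.
\vspace{2mm}

\noindent{\bf Large classes.}
Fix $s$. There are at most $n\sigma$ pairs $(k,x)$ for which $X_{s,k,x}$ is large. We use them as the inner indices of two matrices:
\begin{align*}
A_s[i,(k,x)]&=\begin{cases}a_s[i,k]-x\Delta&\textrm{if }i\in X_{s,k,x},\\ \infty&\textrm{otherwise,}\end{cases}\\
B_s[(k,x),j]&=\begin{cases}b_s[k,j]+x\Delta&\textrm{if }|b_s[k,j]+x\Delta|\le2\Delta,\\ \infty&\textrm{otherwise.}\end{cases}
\end{align*}
The finite entries of $A_s$ lie in $[0,\Delta)$, so Fact~\ref{fact_small} gives $A_s\star B_s$ in time $\tilde O(\Delta\cdot M(n,\sigma))$. We then lower each $D[i,j]$ to $(A_s\star B_s)[i,j]+u^{(s)}_i+v^{(s)}_j$ if this value is smaller. The change is legitimate, because
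\[
A_s[i,(k,x)]+B_s[(k,x),j]+u^{(s)}_i+v^{(s)}_j=A[i,k]+B[k,j]
\]
whenever the left-hand side is finite. If (\ref{eq_close}) holds and $i$ belongs to the large class $X_{s,k,x}$, then $|b_s[k,j]+x\Delta|\le 2\Delta$. The left-hand side is then finite, and the entry is corrected.
\vspace{2mm}

\noindent{\bf Small classes.}
Inequality (\ref{eq_close}) implies that $x=\floor{-b_s[k,j]/\Delta}+c$ for some $c\in\{-1,0,1\}$. Let $\tree_k$ be a balanced binary tree with one leaf for each tuple
\[
(s,j,c,e)\in[r]\times[n']\times\{-1,0,1\}\times\bigl[\floor{n/\sigma}\bigr].
\]
To label such a leaf, let $x=\floor{-b_s[k,j]/\Delta}+c$. If $X_{s,k,x}$ is small and has an $e$-th element $i$, the label is $(i,j)$. Otherwise the leaf is blank. This is a candidate forest of size $O(rn^3/\sigma)$, and it covers all the remaining entries that satisfy (\ref{eq_band}). One application of Lemma~\ref{lem_forest} completes the proof.
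\end{proof}

\section{Distance Products of Small Variation}\label{sec_main}

In this section we prove Theorem~\ref{th_main}. If we replace a window of consecutive columns of $B$ by their entrywise minimum, the same window of $C$ is replaced by its entrywise minimum. If row $i$ of $C$ is nearly constant on the window, then every witness for one of its entries there is a nearly optimal witness for this coarser product. So a single comparison can discard an index $k$ for a whole window, although $B$ itself may be very irregular.

When few indices survive this comparison, we split the window in two and repeat. This defines a small tree, which we search with Lemma~\ref{lem_forest}. When many indices survive, a random sample contains one of them, and this index provides an approximation of the form $u_i+v_j$ for Proposition~\ref{prop_band}. Long windows need a large tolerance but few samples, and short windows need a small tolerance but many samples. We keep the product of these two quantities the same at all scales. Finally, the entries near which $C$ varies faster than average are left to later phases. These phases search larger trees, but proportionally fewer wrong entries remain.

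\begin{proposition}\label{prop_main}
Let $\mu$ be a positive integer and $t$ a power of two, with $\mu t\le n$ and $t^2\le n$. Let $A$ and $B$ be $n\times n$ matrices over $\Int\cup\{\infty\}$ such that $\var(A\star B)\le\mu$. Then a quantum algorithm can, with high probability, compute $A\star B$ in time
\[
\tilde O\left(\frac{n^{5/2}}{\sqrt t}+\mu t\cdot M(n,t^2)\right).
\]
\end{proposition}

We first need to find a good rearrangement. This is done by the following classical lemma, which is proved in the appendix.

\begin{lemma}\label{lem_order}
Under the assumptions of Proposition~\ref{prop_main}, let $\Theta=\mu t$. A randomized algorithm running in time $\tilde O(n^2t^2)$ finds, with high probability, a rearrangement $B'$ of $B$ such that $V_\Theta(A\star B')\le14\mu$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop_main}]
Write $t=2^h$ and $\Theta=\mu t$.
\vspace{2mm}

\noindent{\bf Preprocessing.}
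We apply Lemma~\ref{lem_order} and replace $B$ by $B'$. The rearrangement is undone at the end.

Next we increase all dimensions to the smallest power of two larger than $n$. To do so we repeat the last column of $B$, and fill all other new rows and columns with $\infty$. Let $W$ bound the absolute values of the finite entries. For one of the new inner indices $k$, we set $A[i,k]=0$ and $B[k,j]=2W+1$ for all $i$ and $j$. We then replace every remaining $\infty$ by $3W+1$. The finite entries of the product do not change, and the infinite ones become $2W+1$, so they can be recognized. None of these operations increases $V_\Theta$. We may therefore assume that $n$ is a power of two, that all entries are finite, and that $C=A\star B$ satisfies
\begin{equation}\label{eq_var}
\sum_{i=1}^n\sum_{j=1}^{n-1}\delta_\Theta\bigl(C[i,j],C[i,j+1]\bigr)\le14\mu n^2 .
\end{equation}

For $\ell\in\{0,\ldots,h\}$, partition the columns into $n/2^\ell$ intervals of length $2^\ell$, called the \emph{windows of level~$\ell$}. For a window $J$, put
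\[
B[k,J]=\min_{j\in J}B[k,j],\qquad C[i,J]=\min_{j\in J}C[i,j].
\]
These values form $n\times(n/2^\ell)$ matrices $B_\ell$ and $C_\ell$. Exchanging the two minima shows that $C_\ell=A\star B_\ell$. We compute all the matrices $B_\ell$ in time $\tilde O(n^2)$.
\vspace{2mm}

\noindent{\bf The algorithm.}
We compute $C_h,C_{h-1},\ldots,C_0=C$ in this order. Fix $m\in\{0,\ldots,h\}$, and suppose that $C_\ell$ is known for all $\ell>m$. We start from the estimate $D$ of $C_m$ whose entries are all $\infty$, and run one \emph{phase} for each $q=h,h-1,\ldots,m$, in this order.

In phase $q$, we associate with each level $\ell\in\{m+1,\ldots,q\}$ the two integers
\[
\rho_\ell=2^{q-\ell},\qquad \Delta_\ell=\frac{\mu t}{\rho_\ell}\le\Theta .
\]
For a row $i$ and a window $J$ of such a level $\ell$, we define the set of nearly optimal witnesses
\[
K(i,J)=\bigl\{\,k\in[n]\;\big|\;A[i,k]+B[k,J]\le C[i,J]+\Delta_\ell\,\bigr\}.
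\]
Membership in this set can be tested with three table lookups. The phase consists of three steps.
\vspace{2mm}

\noindent{\bf Step 1.}
For each $\ell\in\{m+1,\ldots,q\}$, we draw a set $R_\ell$ of $O(\rho_\ell\log n)$ independent uniform indices from $[n]$. For a window $J$ of level $\ell$, we say that $(i,J)$ is \emph{hit} if $K(i,J)\cap R_\ell\ne\emptyset$. We record all hit pairs, in time $\tilde O(n^2t)$. With high probability,
\begin{equation}\label{eq_unhit}
|K(i,J)|\le n/\rho_\ell\qquad\textrm{for every pair $(i,J)$ of level $\ell$ that is not hit.}
\end{equation}

\noindent{\bf Step 2.}
For each $\ell\in\{m+1,\ldots,q\}$, we apply Proposition~\ref{prop_band} to the product $A\star B_m$, with $\Delta=\Delta_\ell$ and $\sigma=t^2$. We use one pair of vectors for each $k\in R_\ell$, namely
\[
u^{(k)}_i=A[i,k],\qquad v^{(k)}_I=B[k,J],
\]
where $I$ ranges over the windows of level $m$, and $J$ is the window of level $\ell$ that contains $I$.
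\vspace{2mm}

\noindent{\bf Step 3.}
We apply Lemma~\ref{lem_forest} to the product $A\star B_m$ and the following candidate forest. The top of $\tree_k$ is a complete binary tree, whose bottom vertices are the pairs $(i,J)$ with $i\in[n]$ and $J$ of level $q$. Below these vertices, the tree is defined by two rules.
\begin{itemize}
\item Let $J$ have level $\ell>m$. If $(i,J)$ is not hit and $k\in K(i,J)$, then the vertex $(i,J)$ has children $(i,J')$ and $(i,J'')$, where $J'$ and $J''$ are the two halves of $J$. Otherwise it is a blank leaf.
\item Let $I$ have level $m$. Then the vertex $(i,I)$ is a leaf with label $(i,I)$.
\end{itemize}

\noindent{\bf Correctness.}
Call an entry $(i,I)$ of $C_m$ \emph{$q$-regular} if, with the parameters of phase $q$,
\begin{equation}\label{eq_regular}
C[i,I]\le C[i,J]+\Delta_\ell
\end{equation}
for every $\ell\in\{m+1,\ldots,q\}$, where $J$ is the window of level $\ell$ containing $I$. We claim that every $q$-regular entry is correct after phase $q$.

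Suppose first that one of these pairs $(i,J)$, say of level $\ell$, is hit. Take $k\in K(i,J)\cap R_\ell$. Then
\[
C[i,J]\le u^{(k)}_i+v^{(k)}_I\le C[i,J]+\Delta_\ell .
\]
Since $I\subseteq J$, inequality (\ref{eq_regular}) shows that $C[i,I]$ lies in the same interval. Hence (\ref{eq_band}) holds, and Step 2 corrects the entry.

Suppose now that none of these pairs is hit, and let $k$ be a witness for $(i,I)$. For each of the windows~$J$ we have
\[
A[i,k]+B[k,J]\le A[i,k]+B[k,I]=C[i,I]\le C[i,J]+\Delta_\ell ,
\]
so $k\in K(i,J)$. Thus $\tree_k$ has a leaf labeled $(i,I)$, and Step 3 corrects the entry. This proves the claim.

For $q=m$ the definition imposes no condition. Every entry is therefore $m$-regular, and $D=C_m$ after the last phase.
\vspace{2mm}

\noindent{\bf The number of wrong entries.}
Suppose that (\ref{eq_regular}) fails for a row $i$ and windows $I\subseteq J$, with $J$ of level $\ell$. Then two entries of row $i$ inside $J$ differ by more than $\Delta_\ell$. Since $\Delta_\ell\le\Theta$, the triangle inequality for $\delta_\Theta$ shows that the adjacent pairs of this row inside $J$ contribute at least $\Delta_\ell$ to the sum (\ref{eq_var}). So there are at most $14\mu n^2/\Delta_\ell$ such pairs $(i,J)$ of level $\ell$, and each accounts for at most $2^\ell$ entries $(i,I)$. The number of entries that are not $q$-regular is therefore at most
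\[
\sum_{\ell=m+1}^{q}\frac{14\mu n^2\,2^\ell}{\Delta_\ell}\le\frac{14h\,n^2\,2^q}{t}.
\]
For $q<h$, we apply this bound to the preceding phase $q+1$. For $q=h$, we use the trivial bound $n^2$. In both cases, the number of wrong entries during phase $q$ is at most
\[
\lambda_q=\tilde O\left(n^2\,2^q/t\right).
\]

\noindent{\bf Complexity.}
Consider phase $q$. The top parts of the trees in Step 3 have at most $2n^3/2^q$ vertices altogether. By~(\ref{eq_unhit}), the total number of children of vertices of level $\ell$ is at most
\[
2\cdot\frac{n^2}{2^\ell}\cdot\frac n{\rho_\ell}=\frac{2n^3}{2^q}.
\]
Hence the forest has size $\tilde O(n^3/2^q)$, and Step 3 takes time
\[
\tilde O\left(\sqrt{\frac{n^3}{2^q}\cdot\frac{n^2\,2^q}{t}}\right)=\tilde O\left(\frac{n^{5/2}}{\sqrt t}\right).
\]
Each call in Step 2 has $r=\tilde O(\rho_\ell)$. It follows that $r\Delta=\tilde O(\mu t)$, and that
\[
\frac{rn^3}{\sigma}=\tilde O\left(\frac{2^qn^3}{t^2}\right)\le\tilde O\left(\frac{n^3}{2^q}\right),
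\]
because $2^q\le t$. The call therefore takes time $\tilde O(\mu t\cdot M(n,t^2)+n^{5/2}/\sqrt t)$. The costs of Step 1 and of the preprocessing are absorbed, since $M(n,t^2)\ge n^2t^2$. There are $O(\log^3n)$ triples $(m,q,\ell)$, so the stated time bound follows. By a union bound, all steps succeed with high probability.
\end{proof}

It remains to choose the parameter $t$.

\begin{proof}[Proof of Theorem \ref{th_main}]
If $\mu\ge n^{5/2-\omega}$, the first bound is at least $n^{5/2}$ and minimum finding suffices. Otherwise, let $t$ be the largest power of two such that $t^{7/2}\le n^{5/2-\omega}/\mu$. Since $\omega\ge2$, we have $\mu t\le n$ and $t^2\le n$. Moreover,
\[
\mu t\cdot M(n,t^2)\le\mu t^3n^\omega\le\frac{n^{5/2}}{\sqrt t}=O\left(\mu^{1/7}n^{(15+\omega)/7}\right),
\]
so Proposition~\ref{prop_main} gives the first bound.

Now let $\mu=n^{o(1)}$, and take $t$ within a factor of two of $n^\tau$. By Proposition~\ref{prop_main} and Fact~\ref{fact_rect}, the exponent of the running time is at most
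\[
\max\left\{\frac{5-\tau}2,\;\;2+3\tau+\frac1{4(1+2\tau)}\right\}.
\]
The two terms are equal when $28\tau^2+10\tau-1=0$, that is, for $\tau=(\sqrt{53}-5)/28=0.08143\ldots$. Their common value is $(145-\sqrt{53})/56<2.4593$.
\end{proof}

\section{Applications: String Problems and Shortest Paths}\label{sec_appl}

In each of the following applications, we only have to bound the variation of the products involved.

\subsection{Bounded-Difference and Monotone Products}

We use the following reduction of Bringmann, Grandoni, Saha and Vassilevska Williams. It goes through a version of Valiant's parser for grammars with scores.

\begin{fact}[\cite{BGSV}]\label{fact_parse}
Fix the alphabet and, for language edit distance, the grammar. Let $a\ge2$. Suppose that a subroutine computes the distance product of two $n\times n$ bounded-difference matrices in time $O(n^a)$, for any fixed bound on the differences. Then a classical algorithm that calls this subroutine solves RNA folding, language edit distance and optimum stack generation on strings of length $n$ in total time $\tilde O(n^a)$.
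\end{fact}

\begin{proof}[Proof of Theorem \ref{th_strings}]
Let $C=A\star B$. A row of $A$ with no finite entry gives a row of $C$ that is entirely infinite, and such a row contributes nothing to the variation. Consider any other row $i$.

If $|B[k,j+1]-B[k,j]|\le c$ for all $k$ and $j$, then taking minima over $k$ gives $|C[i,j+1]-C[i,j]|\le c$. If instead the rows of $B$ are non-decreasing with entries in $[0,cn]$, then row $i$ of $C$ is non-decreasing, and its entries lie between $\min_kA[i,k]$ and $\min_kA[i,k]+cn$. In both cases $\var(C)\le c$, and part (i) follows from Theorem~\ref{th_main}.

For part (ii), we apply Fact~\ref{fact_parse} with any $a$ strictly between $2.4593$ and $2.46$. Some calls concern matrices much smaller than $n$, so we reduce their error probability. We stop each run when it exceeds its time bound, repeat it $O(\log n)$ times, and take the majority answer for each entry. All calls are then correct with high probability.
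\end{proof}

\subsection{Graphs with a Light Spanning Tree}

The matrices that occur in repeated squaring can have large variation even when the final distance matrix does not. We avoid this by multiplying once by the matrix of distances along a tour.

\begin{proof}[Proof of Theorem \ref{th_apsp}]
In the undirected case, we compute a minimum spanning tree in time $\tilde O(n^2)$ and walk around it. In both cases we then have a closed walk of length at most $2\mu n$ that visits every vertex. Number the vertices in the order of their first visits, and read indices modulo $n$. Let $w_j\ge0$ be the length of the part of the walk from the first visit of $j$ to the first visit of $j+1$, where $w_n$ is the part that returns to the start. Then $\sum_jw_j\le2\mu n$.

Define $T[k,k]=0$, and $T[k,j]=w_k+w_{k+1}+\cdots+w_{j-1}$ for $j\ne k$. Each entry of $T$ is the length of a walk from $k$ to $j$, and $T[k,j+1]\le T[k,j]+w_j$ for all $k$ and $j$. Every finite matrix of the form $Y=X\star T$ therefore satisfies
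\[
Y[i,j+1]-Y[i,j]\le w_j\qquad\textrm{for all }i\textrm{ and }j.
\]
In each row, these $n$ cyclic differences sum to zero, and the positive ones sum to at most $2\mu n$. Hence their absolute values sum to at most $4\mu n$, and $\var(Y)\le4\mu$.

Let $E$ be the weighted adjacency matrix of $G$, with zeros on the diagonal. Put $Y_0=E\star T$ and $Y_{s+1}=Y_s\star Y_s$. By associativity, every $Y_s$ is a finite matrix of the form $X\star T$, so Theorem~\ref{th_main} computes it in the stated time. Every entry $Y_s[i,j]$ is the length of a walk from $i$ to $j$. Since $Y_0\le E$, it is also at most the length of any such walk with at most $2^s$ edges. Thus $Y_s$ is the distance matrix of $G$ for $s=\lceil\log_2n\rceil$.
\end{proof}

\section*{Appendix: Proof of Lemma \ref{lem_order}}

\begin{proof}[Proof of Lemma \ref{lem_order}]
Let $C=A\star B$. For two columns $j,j'$ and an integer $c$, define
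\[
d(j,j',c)=\frac1n\sum_{i=1}^n\delta_\Theta\bigl(C[i,j],\,C[i,j']+c\bigr).
\]
Let $\Gamma(j,j')$ consist of $0$ and of the differences $C[i,j]-C[i,j']$ over the rows in which both entries are finite. As a function of $c$, the quantity $d(j,j',c)$ is concave between consecutive elements of $\Gamma(j,j')$. Outside the range of this set, it does not decrease as $c$ moves away. Its minimum is therefore attained in $\Gamma(j,j')$.
\vspace{2mm}

\noindent{\bf Estimating the distances.}
We draw $r=O(t\log n)$ independent uniform rows, and compute these rows of $C$ classically in time $\tilde O(rn^2)$. Let $\tilde d(j,j',c)$ be defined like $d(j,j',c)$, but with the average taken over the sample. Each term lies in $[0,\Theta]$, and $\Theta/\mu=t$. By the Chernoff bound, each of the inequalities
\begin{equation}\label{eq_sample}
\tilde d(j,j',c)\le2\,d(j,j',c)+\mu,\qquad d(j,j',c)\le2\,\tilde d(j,j',c)+\mu
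\end{equation}
fails with probability at most $e^{-r/(8t)}$. With high probability, they hold for all $j,j'$ and all $c\in\Gamma(j,j')$.

By the concavity argument above, $\tilde d(j,j',\cdot)$ attains its minimum at $0$ or at a difference that occurs in a sampled row. We try these at most $r+1$ values and obtain a minimizer $c(j,j')\in\Gamma(j,j')$. Denote the minimum by $\tilde d(j,j')$; it is symmetric in $j$ and $j'$. Doing this for all pairs takes time $\tilde O(n^2r^2)$.
\vspace{2mm}

\noindent{\bf Choosing the shifts and the order.}
We compute a minimum spanning tree of the complete graph on the columns, with weights $\tilde d(j,j')$. Since $\var(C)\le\mu$ and $\Theta\le n$, there is a Hamiltonian path along which the values $\min_c d(j,j',c)$ sum to at most $\mu n$. By the first inequality in (\ref{eq_sample}), our tree has weight at most $3\mu n$.

Root the tree, and choose integers $s_j$ such that $s_{j'}-s_j=c(j,j')$ whenever $j'$ is a child of $j$. Add $s_j$ to column $j$ of $C$, and measure the distance between two shifted columns by the average of $\delta_\Theta$ over all rows. In this metric, the tree edge from $j$ to its child $j'$ has length $d(j,j',c(j,j'))$. By the second inequality in (\ref{eq_sample}), the tree has total length at most $7\mu n$.

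Finally, list the columns in depth-first preorder. By the triangle inequality, the distances between consecutive columns sum to at most twice the length of the tree, that is, to at most $14\mu n$. Applying these shifts and this order to $B$ gives a matrix $B'$ with $V_\Theta(A\star B')\le14\mu$.
\end{proof}

\end{document}
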